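# Stable Counterexamples to the Secrecy Function Conjectures for $l$-modular Lattices, $l\ge 2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The published counterexamples to the generalized Belfiore-Solé conjecture known to us contain sublattices denser than the whole lattice, which a unimodular lattice cannot do. We show that excluding such sublattices, that is, requiring stability, does not repair the conjecture. For every $l\ge2$ there is an interval around $1/\sqrt l$ on which the logarithm of the secrecy function of a stable $l$-modular lattice of large dimension can approximate any smooth symmetric function, up to a positive factor and an additive constant. The same holds for the modified secrecy function of Ernvall-Hytönen and Sethuraman. For the original function and suitable $l$, the interval can be arbitrarily long. If $l$ may depend on the (even) dimension $n$, the maximum can lie a factor $(1/\pi-o(1))\log n$ away from $1/\sqrt l$. This is optimal for lattices of secrecy gain at least $3/2$.

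## I. Introduction

Following Quebbemann [1], we call an integral lattice $\Lambda\subset\mathbb R^n$ *$l$-modular* when it is isometric to $\sqrt l\,\Lambda^*$. Its Gram determinant is then $l^{n/2}$, and the case $l=1$ is that of unimodular lattices. For $y>0$ we write $\Theta_\Lambda(y)=\sum_{z\in\Lambda}e^{-\pi y|z|^2}$ and $\vartheta_3=\Theta_{\mathbb Z}$.

In their work on lattice codes for the Gaussian wiretap channel, Belfiore and Oggier [2] and Belfiore and Solé [3] measured the confusion of an eavesdropper by the *secrecy function*. For an $l$-modular lattice it is
$$\Xi(y)=\frac{\vartheta_3(\sqrt l\,y)^n}{\Theta_\Lambda(y)} .$$
Its supremum is the *secrecy gain*. By Poisson summation, $\Xi(e^t/\sqrt l)$ is an even function of $t$, and $\Xi(1/\sqrt l)$ is called the *weak secrecy gain*. The two gains were conjectured to be equal in [3] for $l=1$, and by Oggier, Solé and Belfiore [4] for all $l$. The unimodular conjecture has been checked for many lattices [5], [6], and to our knowledge remains open.

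Ernvall-Hytönen and Sethuraman [7] refuted the general conjecture with the $4$-modular lattice $\mathbb Z\oplus\sqrt2\,\mathbb Z\oplus2\mathbb Z$. They conjectured instead that
$$\Xi_l(y)=\frac{(\vartheta_3(y)\,\vartheta_3(ly))^{n/2}}{\Theta_\Lambda(y)},$$
which has the same symmetry, is always largest at $1/\sqrt l$. Vesalainen and Ernvall-Hytönen [8] then gave diagonal counterexamples to the original conjecture for every $l\ge2$. These all satisfy the modified conjecture.

The examples of [7] and [8] share a defect. Put $\mu(X)=(\det X)^{1/\operatorname{rank}X}$, where $\det$ is the Gram determinant. A lattice $\Lambda$ is *stable* (semistable in the terminology of [9], [10]) if $\mu(X)\ge\mu(\Lambda)$ for all nonzero sublattices $X$. Unimodular lattices are always stable. Each of the examples just mentioned has a nonzero vector of norm (squared length) below $\mu(\Lambda)=\sqrt l$, and each has $\Xi<1$ everywhere, so it performs worse than the cubic lattice. For stable lattices, the sharp reverse Minkowski conjecture of Regev and Stephens-Davidowitz [11] predicts $\Xi\ge1$; see [12], [13] for recent cases. It is thus natural to ask whether stability is the hypothesis that was lost in passing from $l=1$ to $l\ge2$.

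We show that it is not. In Section II we find stable modular lattices whose secrecy function has a strict local minimum at $1/\sqrt l$ and peaks at $\sqrt l\,y\sim\pi^{-1}\log n$. Asymptotically, no lattice with secrecy gain at least $3/2$ can peak farther out (Theorem 1). In these examples $l$ depends on $n$.

We then treat each fixed $l\ge2$. In Section III we turn certain unstable lattices into stable ones while controlling the theta series. In Section IV we deduce that the graph of $\log\Xi$ or $\log \Xi_l$ for a stable lattice can have essentially any symmetric shape on an interval around $1/\sqrt l$ (Theorem 3). In particular both conjectures fail for stable lattices at every level $l\ge2$, by a factor exponential in the dimension. Our construction gives no counterexample for $l=1$.

The lattices of Section III are neighbors in the sense of Kneser [15]. Modular lattices over cyclotomic fields were studied in [16], and cyclotomic symmetry was combined with averaging in [17]. Here the symmetry is used to force stability, while two inequalities of [14] determine the theta series.

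## II. The Lattice $D_m\oplus D_m^*$

We use the Jacobi functions $\vartheta_2(y)=\sum_j e^{-\pi y(j+1/2)^2}$ and $\vartheta_4(y)=\sum_j(-1)^je^{-\pi yj^2}$. They satisfy $0<\vartheta_4<1$, $\vartheta_2(1)=\vartheta_4(1)=2^{-1/4}\vartheta_3(1)$, and $\vartheta_2\le2^{-1/4}\vartheta_3$ on $[1,\infty)$. Let $D_m\subset\mathbb Z^m$ consist of the vectors with even coordinate sum. Then [18, Chap. 4]
$$\Theta_{D_m}=\tfrac12(\vartheta_3^m+\vartheta_4^m),\qquad \Theta_{D_m^*}=\vartheta_3^m+\vartheta_2^m,\qquad \Theta_{E_8}=\vartheta_3^8-\vartheta_2^4\vartheta_4^4. \tag{1}$$

We need two standard facts from [9], [10].

- **(S1)** The dual of a stable lattice is stable. So is an orthogonal sum of stable lattices with the same value of $\mu$.
- **(S2)** An unstable lattice $\Lambda$ has a nonzero sublattice $X$ of smaller rank with $\mu(X)<\mu(\Lambda)$ that is preserved by all isometries of $\Lambda$, namely the first step of its canonical filtration.

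Throughout, $f(t)=\log\vartheta_3(e^t)$ and $f_8(t)=\frac18\log\Theta_{E_8}(e^t)$.

**Lemma 1.**

1. *The function $f''$ is even and positive, and is strictly decreasing on $[0,\infty)$. Moreover $f''''(0)<0$, and $f''(t)\sim2x^2e^{-x}$ as $x=\pi e^t\to\infty$.*
2. *For $t\ge0$ we have $(f'''/f')'(t)>0$.*
3. *For $e^t\ge\sqrt2$ we have $f_8''(t)<f''(t)$.*

*Proof.* See Appendix A. ∎

**Theorem 1.**

*(a) Let $\Lambda\subset\mathbb R^n$ be $l$-modular with secrecy gain at least $3/2$. Every global maximum point $y\ge1/\sqrt l$ of $\Xi$ satisfies $\sqrt l\,y\le\pi^{-1}\log(8n)$.*

*(b) Let $0<\varepsilon<1$. For every sufficiently large even $n$, there are an integer $l$ and a stable $l$-modular lattice in $\mathbb R^n$ with secrecy gain above $3/2$ such that $\Xi$ has a strict local minimum at $1/\sqrt l$, and every global maximum point $y\ge1/\sqrt l$ satisfies*
$$\sqrt l\,y>(1-\varepsilon)\,\pi^{-1}\log(n/2).$$

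*Proof.* (a) Since $\Theta_\Lambda\ge1$, such a point satisfies $3/2\le\vartheta_3(\sqrt l\,y)^n\le\exp(3ne^{-\pi\sqrt l\,y})$. The claim follows from $3/\log(3/2)<8$.

(b) Write $n=2m$. For a lattice $L\subset\mathbb R^m$ of determinant $1$, define the even function
$$\Delta_L(t)=\log\frac{2\,\Theta_L(e^t)\,\Theta_{L^*}(e^t)}{\vartheta_3(e^t)^{2m}} .$$
We first take $L_0=2^{-1/m}D_m$. With $b=(\log4)/m$, Equation (1) gives
$$\begin{aligned}\Delta_{L_0}(t)={}&m\,[f(t+b)+f(t-b)-2f(t)]\\&+\log\Big(1+\frac{\vartheta_4^m}{\vartheta_3^m}(e^{t-b})\Big)+\log\Big(1+\frac{\vartheta_2^m}{\vartheta_3^m}(e^{t+b})\Big).\end{aligned} \tag{2}$$
The first term equals $mb^2f''(u)$ for some $u$ with $|u-t|\le b$. The other two terms are positive.

Define $t_1<t_2$ by $\pi e^{t_1}=(1-\varepsilon)\log m$ and $\pi e^{t_2}=(1-\varepsilon/2)\log m$. By Lemma 1,
$$\min_{0\le t\le t_1}\Delta_{L_0}(t)\ge mb^2f''(t_1+b)=m^{-2+\varepsilon+o(1)} .$$
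At $t_2$, the first term of (2) is $m^{-2+\varepsilon/2+o(1)}$, the second is at most $(1+2m^{-1+\varepsilon/2})^{-m}$, and the third is at most $2^{-m/4}$.

At $t=0$, the second derivative of the first term is $2m(f''(b)-f''(0))\sim mb^2f''''(0)$, which is negative and of order $1/m$. The second derivatives of the other terms are exponentially small, because $\vartheta_4/\vartheta_3$ and $\vartheta_2/\vartheta_3$ are close to $2^{-1/4}$ there. Thus, for large $m$ and $L=L_0$,
$$\Delta_L(t_2)<\min_{0\le t\le t_1}\Delta_L(t),\qquad \Delta_L(t_2)<\log\tfrac43,\qquad \Delta_L''(0)<0. \tag{3}$$

Next, a sublattice $X\subset D_m$ of rank $j$ has $\det X\ge\min(4,j+1)$. Indeed, $\det X$ is the sum of the squares of the $j\times j$ minors of a basis matrix. If $\det X\le3$, some minor is $\pm1$, so after permuting coordinates $X$ has a basis matrix $(I_j\mid A)$. Each row has even sum, so each row of $A$ is nonzero. This gives $j$ further nonzero minors.

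Hence for $m\geq3$, the sublattices of $L_0$ of rank $0<j<m$ have determinant at least $\min(4,j+1)\,4^{-j/m}>1$. All lattices $L$ of determinant $1$ close enough to $L_0$ are therefore stable, and by continuity they satisfy (3).

As $SL_m(\mathbb Q)$ is dense in $SL_m(\mathbb R)$, we may take such an $L$ inside $\mathbb Q^m$. Choose a positive integer $d$ with $dL,\ dL^*\subset\mathbb Z^m$. Then $\Lambda=dL\oplus dL^*$ is $l$-modular with $l=d^4$, and it is stable by (S1). Its secrecy function is given by $\Xi(e^t/\sqrt l)=2e^{-\Delta_L(t)}$, so (3) yields all the assertions. ∎

**Remark 1.** In (2), the theta series of a stable lattice imitates that of the unstable lattice $e^{-b/2}\mathbb Z^m\oplus e^{b/2}\mathbb Z^m$ over a long range of $t$, up to a constant factor. The next section produces the same effect at a prescribed level.

## III. Stable Neighbors

For an $l$-modular lattice $\Lambda\subset\mathbb R^n$, put
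$$F_\Lambda(t)=\frac1n\log\Theta_\Lambda(e^t/\sqrt l).$$
Then $F_\Lambda'<0$. Poisson summation gives $F_\Lambda(-t)=F_\Lambda(t)+t/2$, and so $F_\Lambda'(0)=-1/4$.

**Theorem 2.** *Let $l=aa'$ with integers $1\le a<a'$, and put $b=\frac12\log(a'/a)$. Let $U_0$ be $E_8$ or $\mathbb Z$; in the second case assume that neither $l$ nor $2l$ is a square. Let $F$ be the function attached as above to the $l$-modular lattice $\sqrt a\,U_0\oplus\sqrt{a'}\,U_0$. Then $F(0)>b/4$, and there is an infinite set $\mathcal N$ of dimensions with the following property.*

*For each $s\ge0$ with $F(s)>b/4$ and all large $n\in\mathcal N$, there is a stable $l$-modular lattice $\Lambda\subset\mathbb R^n$ such that*
$$F_\Lambda(t)=\max\{0,\,F(t)-F(s)\}+O\Big(\frac{\log n}{n}\Big)\quad\text{uniformly for }t\ge0. \tag{4}$$
*The lattice is even if $U_0=E_8$.*

Implied constants in this section may depend on $a$, $a'$ and $s$.

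We begin by choosing a symmetry. Let $\Phi_k$ be the $k$th cyclotomic polynomial and $\zeta_k$ one of its roots. The lattice $\mathbb Z$ has an isometry with characteristic polynomial $\Phi_2$, and $E_8$ has isometries with characteristic polynomials $\Phi_{20}$ and $\Phi_{15}$ [19].

Let $g_0$ be such an isometry of $U_0$, with polynomial $\Phi_{k_0}$, and let $N$ be as in the table below. On $U=U_0^N$ define $g(x_1,\dots,x_N)=(g_0x_N,x_1,\dots,x_{N-1})$. Its characteristic polynomial is $\Phi_{k_0}(X^N)=\Phi_k(X)$, where $k=k_0N$.

| $U_0$ | $k_0$ | $N$ | Squarefree $d>0$ for which $\mathbb Q(\zeta_k)$ can contain $\sqrt{-d}$ |
|---|---|---|---|
| $\mathbb Z$ | $2$ | $2^j$ | $1,2$ |
| $E_8$ | $20$ | $2^j$ | $1,2,5,10$ |
| $E_8$ | $15$ | $3^j$ | $3,15$ |

The two lists for $E_8$ are disjoint. So under the hypotheses of Theorem 2 we can fix a row for which
$$\sqrt{-l}\notin\mathbb Q(\zeta_k)\quad\text{for all }N. \tag{5}$$
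Put $m=\operatorname{rank}U$ and $n=2m$, and let $\mathcal N$ be the set of these $n$. Give $\mathbb R^m\times\mathbb R^m$ the norm $a|x|^2+a'|x'|^2$, and set
$$M=U\times U,\qquad J(x,x')=(-a'x',\,ax).$$
The map $J$ multiplies norms by $l$, satisfies $J^2=-l$, and commutes with the diagonal action of $g$. Also $JM^*=M$ and $F_M=F$.

Now let $p\equiv1\pmod{4kl}$ be prime. Then $-l$ is a nonzero square modulo $p$, so there is an integer $c$, prime to $p$, with $ac^2+a'\equiv0\pmod{p^2}$. Further, $\Phi_k$ splits into distinct linear factors modulo $p$. If $\omega\in\mathbb Z$ represents one of its roots, then $L=pU+(g-\omega)U$ is a $g$-invariant sublattice of index $p$ in $U$. Thus $L\subset U\subset L^*$ and $[L^*:L]=p^2$. Fixing $c$ and $\omega$ for each $p$, we define
$$\Lambda_p=\{(x,x')\in L^*\times L^*:\ x-cx'\in L\},\qquad M_p=\Lambda_p\cap M .$$

**Lemma 2.** *The lattice $\Lambda_p$ is integral and $J\Lambda_p^*=\Lambda_p$, so it is $l$-modular. It is even if $U$ is even. The lattice $M_p$ has index $p$ in $M$, satisfies $gM_p=M_p$ and $JM_p\subset M_p$, and has $JM_p^*=\Lambda_p+M$.*

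*Proof.* Let $z_i=(x_i,x_i')\in\Lambda_p$ for $i=1,2$. Since $x_i-cx_i'\in L$ and $p^2L^*\subset L$, we have, modulo $\mathbb Z$,
$$\langle z_1,z_2\rangle\equiv(ac^2+a')\langle x_1',x_2'\rangle\equiv0,\qquad \tfrac1l\langle Jz_1,z_2\rangle=\langle x_1,x_2'\rangle-\langle x_1',x_2\rangle\equiv0 .$$
So $\Lambda_p$ is integral and $l^{-1}J\Lambda_p\subset\Lambda_p^*$. Both $\Lambda_p$ and $M$ contain $L\times L$ with index $p^2$, whence $\det\Lambda_p=l^{n/2}$. The last inclusion is therefore an equality, and $J\Lambda_p^*=\Lambda_p$.

The lattice $M_p$ is the kernel of the surjection $M\to U/L$ given by $(x,x')\mapsto x-cx'$. It thus has index $p$ in $M$, and hence also in $\Lambda_p$. Since $p$ is odd and $p\Lambda_p\subset M$, evenness passes from $M$ to $\Lambda_p$.

Both $M$ and $\Lambda_p$ are $g$-invariant. Both lie in their duals, so $J$ maps each into itself. Finally, $JM_p^*=J(\Lambda_p^*+M^*)=\Lambda_p+M$. ∎

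**Lemma 3.** *If $e^b\le p^{2/m}\le e^b+e^{-b}$, then $\Lambda_p$ is stable.*

*Proof.* The hypothesis says that $ap^{2/m}\ge\sqrt l$ and $(a+a')p^{-2/m}\ge\sqrt l$. Suppose $\Lambda_p$ is unstable, and take $X$ as in (S2), so that $\mu(X)<\sqrt l$.

Through $g$, the space $\Lambda_p\otimes\mathbb Q$ is two-dimensional over $\mathbb Q(\zeta_k)$, and $X\otimes\mathbb Q$ is a line in it. Thus $X$ has rank $m$, and each of the two coordinate projections is either zero or injective on $X$.

If one projection is zero, then $X$ lies in $L\times0$ or in $0\times L$, because $c$ is prime to $p$. In that case $\mu(X)\ge ap^{2/m}\ge\sqrt l$.

Otherwise, a Gram matrix of $X$ has the form $aA+a'A'$, where $A$ and $A'$ are Gram matrices of full-rank sublattices of $L^*$. Their determinants are at least $p^{-2}$. Minkowski's determinant inequality gives
$$\mu(X)\ge a(\det A)^{1/m}+a'(\det A')^{1/m}\ge(a+a')p^{-2/m}\ge\sqrt l .$$
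Both cases contradict the choice of $X$. ∎

**Lemma 4.** *Let $y_0=e^s/\sqrt l$. For all large $n\in\mathcal N$ there is a prime $p\equiv1\pmod{4kl}$ with*
$$\tfrac12\Theta_M(y_0)\le p\le\Theta_M(y_0)\qquad\text{and}\qquad\Theta_{M_p}(y_0)=O(n^3).$$

*Proof.* A given nonzero vector lies in $M_p$ for only a few $p$, so we can average over primes. The details are in Appendix B. ∎

To pass from this estimate at one point to the whole theta series, we use three inequalities. Let $X$ and $X'$ be sublattices of finite index in a lattice $Y$.

- **(G1)** $\Theta_Y\le[Y:X]\,\Theta_X$. This holds because, by Poisson summation, no coset of $X$ has larger Gaussian sum than $X$.
- **(G2)** $\Theta_X(y)/\Theta_Y(y)$ is nondecreasing in $y$. Indeed, by [14, Sec. 4], the Gaussian sum of each coset of $X$, divided by $\Theta_X(y)$, is nonincreasing in $y$.
- **(G3)** $\Theta_X\,\Theta_{X'}\le\Theta_{X\cap X'}\,\Theta_Y$. This is the positive correlation inequality of [14, Sec. 5].

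*Proof of Theorem 2.* Poisson summation for $U$ gives
$$\Theta_M(1/\sqrt l)=\Theta_U(e^{-b})\,\Theta_U(e^b)=e^{mb/2}\,\Theta_U(e^b)^2 .$$
By (1) we have $1<\Theta_U\le\vartheta_3^m$. Also $y^2(\vartheta_3(y)^4-1)$ decreases term by term for $y\ge1$, and is less than $0.4$ at $y=1$. Consequently
$$e^b<e^{4F(0)}\le e^b\,\vartheta_3(e^b)^4<e^b+e^{-b}.$$
In particular $F(0)>b/4$.

Take $p$ from Lemma 4 and let $\Lambda=\Lambda_p$. Then $2^{-2/m}e^{4F(s)}\le p^{2/m}\le e^{4F(0)}$. Since $F(s)>b/4$, Lemmas 2 and 3 show that for large $n$ the lattice $\Lambda$ is stable and $l$-modular, and even when $U_0=E_8$.

Put $\kappa=\Theta_{M_p}(y_0)$ and $H(y)=\max\{1,\Theta_M(y)/\Theta_M(y_0)\}$. We claim that
$$H(y)\le\Theta_{M_p}(y)\le\kappa H(y)\qquad(y>0). \tag{6}$$
The lower bound follows from (G1) and $p\le\Theta_M(y_0)$. The upper bound follows from (G2) when $y\le y_0$, and from the monotonicity of $\Theta_{M_p}$ when $y\ge y_0$.

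Now let $y\ge1/\sqrt l$, so that $y'=1/(ly)\le y_0$. Poisson summation for $\Lambda+M=JM_p^*$ and $M=JM^*$, followed by (6), gives
$$\frac{\Theta_{\Lambda+M}(y)}{\Theta_M(y)}=p\,\frac{\Theta_{M_p}(y')}{\Theta_M(y')}\le\frac{p\,\kappa}{\Theta_M(y_0)}\le\kappa .$$
Applying (G3) to $\Lambda$ and $M$ inside $\Lambda+M$, we obtain
$$H(y)\le\Theta_{M_p}(y)\le\Theta_\Lambda(y)\le\Theta_{M_p}(y)\,\frac{\Theta_{\Lambda+M}(y)}{\Theta_M(y)}\le\kappa^2H(y).$$
Since $\kappa=O(n^3)$, taking logarithms gives (4). ∎

## IV. Secrecy Functions of Prescribed Shape

Put $h=\frac12\log l$. We treat both secrecy functions together, by letting the pair $(\Psi,r)$ stand for either
$$\Psi=\Xi,\quad r(t)=f(t)\qquad\text{or}\qquad\Psi=\Xi_l,\quad r(t)=\tfrac12\big(f(t-h)+f(t+h)\big).$$
In both cases $r>0$, $r'<0$, $r'(0)=-1/4$, and
$$\frac1n\log\Psi(e^t/\sqrt l)=r(t)-F_\Lambda(t). \tag{7}$$

We say that $\Psi$ *takes every shape on $[-T,T]$ at level $l$* if the following holds. For each even $C^2$ function $\varphi$ on $[-T,T]$ and each sufficiently small $\varepsilon>0$, there is a sequence of stable $l$-modular lattices, with dimensions $n\to\infty$, along which
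$$\frac1n\log\Psi(e^t/\sqrt l)\longrightarrow\begin{cases}r(T)+\varepsilon\,(\varphi(t)-\varphi(T)),&|t|\le T,\\ r(|t|),&|t|\ge T,\end{cases} \tag{8}$$
uniformly on $\mathbb R$. Outside $[-T,T]$ the limit decreases strictly in $|t|$, so its global maximum points are exactly those of $\varphi$.

**Theorem 3.**

*(a) For every $l\ge2$ there is $T>0$ such that each of $\Xi$ and $\Xi_l$ takes every shape on $[-T,T]$ at level $l$. The lattices may be chosen even.*

*(b) For every $T>0$ there is $\eta>0$ such that $\Xi$ takes every shape on $[-T,T]$ at each level $l=aa'$, with integers $0<a<a'<(1+\eta)a$, for which neither $l$ nor $2l$ is a square. For example, $l=a(a+1)$ works for all large $a\equiv3\pmod 9$.*

We derive this from a criterion.

**Proposition 5.** *In the setting of Theorem 2, let $T>0$. If $F(T)>b/4$ and $(r'/F')'<0$ on $[0,T]$, then $\Psi$ takes every shape on $[-T,T]$ at level $l$. The lattices are even if $U_0=E_8$.*

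*Proof.* For small $\varepsilon$, the function $w=(r'-\varepsilon\varphi')/F'$ is positive and decreasing on $[0,T]$. It has $w(0)=1$, since $\varphi'(0)=0$. Given a positive integer $K$, set
$$s_i=\max\{u\in[0,T]:\ w(u)\ge i/K\},\qquad1\le i\le K .$$
For $u\in[0,T]$, exactly $\lfloor Kw(u)\rfloor$ of the $s_i$ are at least $u$. Hence, for $0\le t\le T$,
$$\frac1K\sum_{i=1}^K\max\{0,F(t)-F(s_i)\}=-\int_t^TF'(u)\,\frac{\lfloor Kw(u)\rfloor}{K}\,du. \tag{9}$$
The right side differs by at most $F(0)/K$ from
$$-\int_t^TF'(u)\,w(u)\,du=r(t)-r(T)-\varepsilon(\varphi(t)-\varphi(T)).$$
For $t\ge T$, the left side of (9) is zero.

Apply Theorem 2 to $s_1,\dots,s_K$ in a common dimension so large that each error in (4) is below $1/K$. Let $\Lambda$ be the orthogonal sum of the resulting lattices. It is $l$-modular, and it is stable by (S1). For all $t\ge0$, the value $F_\Lambda(t)$ is within $1/K$ of the left side of (9). Letting $K\to\infty$ and using (7), we obtain (8) for $t\ge0$. The case $t\le0$ follows by symmetry. ∎

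*Proof of Theorem 3.* (a) Take $a=1$, $a'=l$ and $U_0=E_8$. Then $b=h$ and $F(t)=\frac12(f_8(t-h)+f_8(t+h))$. The function $f_8''$ is even and $e^h\ge\sqrt2$, so Lemma 1 gives
$$F''(0)=f_8''(h)<f''(h)\le r''(0)$$
for both choices of $r$. Thus $(r'/F')'(0)=-4\,(r''(0)-F''(0))<0$. Also $F(0)>b/4$. By continuity, Proposition 5 applies for some $T>0$.

(b) Take $U_0=\mathbb Z$, so that $F(t)=\frac12(f(t-b)+f(t+b))$. As $b\to0$ we have $F(T)\to f(T)>0$ and, uniformly on $[0,T]$,
$$\Big(\frac{F'}{f'}\Big)'=\frac{b^2}{2}\Big(\frac{f'''}{f'}\Big)'+O(b^4).$$
By Lemma 1, this is positive on $[0,T]$ for all small $b>0$. For such $b$ we get $(f'/F')'<0$ and $F(T)>b/4$, so Proposition 5 applies. In the example, $l$ is divisible by $3$ but not by $9$, so neither $l$ nor $2l$ is a square. ∎

**Corollary 6.** *Let $l$, $T$ and $\Psi$ be as in either part of Theorem 3, let $0<t_0\le T$, and let $R$ be a positive integer. There are $\delta>0$ and a sequence of stable $l$-modular lattices, with dimensions $n\to\infty$, such that:*

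1. *$\Psi$ has at least $R$ local maxima;*
2. *the global maximum points of $\Psi$ in $[1/\sqrt l,\infty)$ converge to $e^{t_0}/\sqrt l$;*
3. *$\Psi(1/\sqrt l)\ge e^{\delta n}$ and $\max_y\Psi(y)\ge e^{\delta n}\,\Psi(1/\sqrt l)$.*

*Proof.* Choose $\varphi$ with at least $R$ strict local maxima in $(-T,T)$, and with its global maximum only at $\pm t_0$. Take $\varepsilon$ so small that the limit in (8) is positive at $0$. After discarding finitely many terms of the sequence, all three statements follow from uniform convergence. ∎

**Remark 2.** Unlike the examples of [7] and [8], the lattices obtained for $\Psi=\Xi$ beat the cubic lattice by an exponential factor at $1/\sqrt l$. Their weak secrecy gain nevertheless underestimates their secrecy gain by another exponential factor. We have not determined the smallest dimension of a stable counterexample, nor the longest admissible interval at a given level.

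## Appendix A: Proof of Lemma 1

Vesalainen and Ernvall-Hytönen [8, Lemmas 12 and 13] prove that $f''$ is even and strictly decreasing on $[0,\infty)$, a result they also attribute to Faulhuber, and that
$$f''''(t)<0\qquad\text{for }0\le t\le\log\tfrac32. \tag{10}$$

For larger $t$ we use a series. Put $x=\pi e^t$ and $q=e^{-x}$. The product formula for $\vartheta_3$ gives
$$f(t)=\sum_{i\ge1}\gamma_iq^i,\qquad\gamma_i=2(-1)^{i+1}\sum_{d\mid i,\ d\text{ odd}}\frac1d .$$
In particular $\gamma_1=2$, $\gamma_2=-2$ and $|\gamma_i|\le2i$. Differentiating, $(-1)^jf^{(j)}(t)=\sum_i\gamma_iQ_j(ix)q^i$, where
$$Q_1=z,\quad Q_2=z^2-z,\quad Q_3=z^3-3z^2+z,\quad Q_4=z^4-6z^3+7z^2-z .$$

Suppose $e^t\ge\sqrt2$, so that $x>4.44$ and $q<0.0118$. For $z\ge8.88$ and $1\le j\le4$ we have $0.3z^j\le Q_j(z)\le z^j$. The terms with $i\ge3$ therefore have total absolute value at most
$$2q^2(2x)^j\sum_{i\ge3}\frac{i^5}{16}\,q^{i-2}<0.2\cdot2q^2(2x)^j .$$
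Comparing with the term $i=2$, we find
$$(-1)^jf^{(j)}(t)=2q\,\big(Q_j(x)-\eta_j\big),\qquad0<\eta_j<1.2\,(2x)^jq\qquad(1\le j\le4). \tag{11}$$

*Part 1.* The asymptotic formula follows from (11). Since $f''$ decreases strictly to $0$ on $[0,\infty)$, it is positive. The remaining assertions were quoted above.

*Part 2.* We must show that $f'f''''-f''f'''>0$. As $f''$ is even, $f'''(0)=0$. So (10) gives $f'''\le0$ on $[0,\log\frac32]$, and on that interval the claim follows from $f'<0$, $f''>0$ and $f''''<0$.

For $e^t\ge3/2$ we have $x>4.7$, and $0<Q_j(x)\le x^j$ for $1\le j\le 4$. Using (11) and the identity $Q_2Q_3-Q_1Q_4=2z^4-3z^3$, we get
$$f'f''''-f''f'''\ge4q^2\big(2x^4-3x^3-\eta_2x^3-\eta_3x^2\big)\ge4q^2x^4\Big(2-\frac3x-14.4\,xe^{-x}\Big).$$
For $x>4.7$, each of the two subtracted terms in the last bracket is below $0.7$. The expression is therefore positive.

*Part 3.* By (11),
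$$f''(t)\ge2qx^2\Big(1-\frac1x-4.8\,q\Big)>1.43\,qx^2 .$$
Let $E(t)=\Theta_{E_8}(e^t)=1+240\sum_{i\ge1}\sigma_3(i)q^{2i}$, where $\sigma_3(i)=\sum_{d\mid i}d^3$. In our range $E''>0$ and $E\ge1$, so $8f_8''\le E''/E\le E''$. This gives
$$f_8''(t)\le120\,x^2q^2\Big(1-\frac1{2x}+\sum_{i\ge2}i^2\sigma_3(i)q^{2i-2}\Big).$$
The last sum is less than $37q^2<q<1/(2x)$. Hence $f_8''(t)<120\,x^2q^2<1.42\,qx^2<f''(t)$. ∎

## Appendix B: Proof of Lemma 4

Let $P=\frac12\Theta_M(y_0)=\frac12e^{nF(s)}$, and let $\mathcal P$ be the set of primes $p\equiv1\pmod{4kl}$ in $[P,2P]$. The modulus $4kl$ is $O(n)=O(\log P)$. For moduli of this size, the Siegel-Walfisz theorem [20, Chap. 22] states that the primes in $[P,2P]$ are asymptotically equidistributed among the reduced residue classes. Thus, for large $n$,
$$|\mathcal P|\ge\frac{P}{8kl\log P}.$$

Fix a nonzero $z\in M$. By (5), $\mathbb Q[g,J]$ is isomorphic to $\mathbb Q(\zeta_k,\sqrt{-l})$, a field of degree $n$. So the $n$ vectors $g^iz$ and $Jg^iz$, for $0\le i<m$, are linearly independent. By Hadamard's inequality they span a lattice of volume at most $l^{m/2}|z|^n$. Its index $I(z)$ in $M$ is therefore at most $|z|^n$.

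If $z\in M_p$, then by Lemma 2 this lattice lies in $M_p$, and so $p$ divides $I(z)$. The number of such $p\in\mathcal P$ is at most $\log I(z)/\log P\le n|z|^2/\log P$. It follows that
$$\frac1{|\mathcal P|}\sum_{p\in\mathcal P}\big(\Theta_{M_p}(y_0)-1\big)\le\frac{8kln}{P}\sum_{z\in M}|z|^2e^{-\pi y_0|z|^2}=\frac{8kln}{P}\cdot\frac{-nF'(s)}{\pi y_0}\,\Theta_M(y_0).$$
The right side is $O(n^3)$. Some $p\in\mathcal P$ does at least as well as the average. ∎
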